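# A short proof of self-concordance for sum of squares norm cone barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapelevich, Coey and Vielma showed that the dual of the sum of squares $\ell_2$-norm cone has a self-concordant barrier with parameter $2L$, although its natural semidefinite description has side dimension $Lm$. Their proof rests on the compatibility calculus of Nesterov and Nemirovskii. We give a proof that needs only elementary linear algebra: on every line, the barrier agrees to third order with the log-determinant barrier of a $2L\times 2L$ matrix pencil. The same lemma handles their barrier for the sum of squares $\ell_1$-norm cone.

## 1 Introduction

Interior point algorithms can treat *sum of squares* (SOS) constraints directly, given a suitable barrier for the dual cone [10]. Kapelevich, Coey and Vielma [5] extended this approach to two cones of polynomial vectors, the *SOS-L2* and *SOS-L1* cones, which certify pointwise norm inequalities. For vectors with $m$ components and a half-degree basis of size $L$, their main theorem [5, Theorem 4.1] gives a barrier with parameter $2L$ for the dual SOS-L2 cone. A companion result [5, Theorem 4.2] gives parameter $Lm$ for the dual SOS-L1 cone. This note gives a short, self-contained proof of both theorems.

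The proof in [5] differentiates a matrix-valued Schur complement three times and checks that it is *compatible* with its domain. Self-concordance then comes from a general composition theorem of Nesterov and Nemirovskii [8, Proposition 5.1.7]; see also [7, Theorem 5.4.4]. Fawzi and Saunderson [1] and He, Saunderson and Fawzi [4] later developed convenient ways to check compatibility using operator concavity. Their arguments end with the same composition theorem.

Barriers built from Schur complements also arise for homogeneous cones. Güler and Tunçel [3] showed that the best parameter for such a cone is its rank, and Shevchenko [11] gave direct proofs that their barrier is self-concordant. (We rely on the abstract of [11] for this description.) To use these results here, one would have to embed the SOS cones in homogeneous cones and match the barriers through the recursive Siegel construction.

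Our proof uses neither theory and differentiates no matrix-valued function. After a change of coordinates, the $m-1$ off-diagonal blocks of the lifted matrix can be merged into one block by taking entrywise Euclidean norms. This changes the barrier only at fourth order, which self-concordance does not see. The change of coordinates is the usual normalization on a homogeneous cone. The final step, which reads self-concordance off a product $\prod_j(1+t\lambda_j)$, is the classical argument for determinants [8] and hyperbolic polynomials [2]. The merging step is our contribution, and we are not aware of an earlier use of it for this purpose.

Section 1.1 fixes definitions, and Section 2 describes the two cones and their duals. Section 3 contains the lemma that does all the work. We deduce the two theorems in Section 4 and close in Section 5.

We write $\mathbb S^r$ for the real symmetric matrices of side dimension $r$, and $\succeq$, $\succ$ for the semidefinite and definite orders. $I$ is an identity matrix, $\otimes$ is the Kronecker product, and $\operatorname{Diag}(a)$ is the diagonal matrix with diagonal $a$. The dual and interior of a cone $K$ are $K^*$ and $\operatorname{int}K$. The space $\mathbb R[x]_{n,d}$ of polynomials in $n$ variables of degree at most $d$ has dimension $L$, and $\mathbb R[x]_{n,2d}$ has dimension $U$. Throughout, $m\ge2$, and $O(\cdot)$ refers to $t\to0$.

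### 1.1 The lifting operator and self-concordant barriers

As in [5, 10], we identify a polynomial in $\mathbb R[x]_{n,2d}$ with its vector of values at unisolvent points $\xi_1,\dots,\xi_U$. Fix a basis $p_1,\dots,p_L$ of $\mathbb R[x]_{n,d}$ and put $P_{u,\ell}=p_\ell(\xi_u)$. In these coordinates, the *lifting operator* of Nesterov [6] is
$$
\Lambda:\mathbb R^U\to\mathbb S^L,\qquad \Lambda(w)=P^\top\operatorname{Diag}(w)P .
$$
If $q,q'\in\mathbb R[x]_{n,d}$ have coefficient vectors $c,c'\in\mathbb R^L$, then
$$
\langle w,qq'\rangle=c^\top\Lambda(w)c'. \tag{1.1}
$$
The products $qq'$ span $\mathbb R[x]_{n,2d}$, so $\Lambda$ is injective. Unisolvence gives $P$ full column rank, so the all-ones vector $\mathbf 1$ satisfies $\Lambda(\mathbf 1)=P^\top P\succ0$.

A $C^3$ function $F:\operatorname{int}K\to\mathbb R$ is a *logarithmically homogeneous self-concordant barrier* for $K$ with parameter $\nu$, or a $\nu$-LHSCB, if the following conditions hold [8, Section 2.3]:

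- **(B1)** $F(\theta s)=F(s)-\nu\log\theta$ for all $s\in\operatorname{int}K$ and $\theta>0$.
- **(B2)** $F\to\infty$ along every sequence in $\operatorname{int}K$ that converges to a boundary point.
- **(B3)** For every $s\in\operatorname{int}K$ and every direction $v$, the function $f(t)=F(s+tv)$ satisfies $f''(0)\ge0$ and $|f'''(0)|\le2f''(0)^{3/2}$.

## 2 The two cones and their duals

The descriptions in this section are known [5, 9], and we include their short derivations. We write $s=(s_1,\dots,s_m)\in\mathbb R^{U\times m}$ with $s_i\in\mathbb R^U$.

The first cone, $K_{\mathrm{SOS}\,\ell_2}$, consists of the finite sums of polynomial vectors
$$
q\circ q=\big(q_1^2+\dots+q_m^2,\ 2q_1q_2,\ \dots,\ 2q_1q_m\big),\qquad q_1,\dots,q_m\in\mathbb R[x]_{n,d}.
$$
Stack the coefficient vectors of the $q_i$ into $c\in\mathbb R^{Lm}$. By (1.1), $\langle s,q\circ q\rangle=c^\top\Lambda_{\ell_2}(s)c$, where
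$$
\Lambda_{\ell_2}(s)=\begin{bmatrix}\Lambda(s_1)&\Lambda(s_2)&\cdots&\Lambda(s_m)\\ \Lambda(s_2)&\Lambda(s_1)&&\\ \vdots&&\ddots&\\ \Lambda(s_m)&&&\Lambda(s_1)\end{bmatrix}.
$$
Therefore
$$
K^*_{\mathrm{SOS}\,\ell_2}=\{s:\Lambda_{\ell_2}(s)\succeq0\}. \tag{2.1}
$$

The second cone, $K_{\mathrm{SOS}\,\ell_1}$, consists of the vectors
$$
\Big(\sigma_1+\sum_{i=2}^m(\sigma_i^++\sigma_i^-),\ \sigma_2^+-\sigma_2^-,\ \dots,\ \sigma_m^+-\sigma_m^-\Big),
$$
where $\sigma_1$ and the $\sigma_i^\pm$ are SOS polynomials in $\mathbb R[x]_{n,2d}$. In the inner product of such a vector with $s$, the polynomial $\sigma_1$ is paired with $s_1$, and $\sigma_i^\pm$ is paired with $s_1\pm s_i$. By (1.1),
$$
K^*_{\mathrm{SOS}\,\ell_1}=\{s:\Lambda(s_1)\pm\Lambda(s_i)\succeq0,\ \ i=2,\dots,m\}. \tag{2.2}
$$
The condition $\Lambda(s_1)\succeq0$ is omitted because the others imply it.

The interiors of (2.1) and (2.2) are obtained by making the inequalities strict. Indeed, the strict inequalities define an open set, which contains $s^0=(\mathbf 1,0,\dots,0)$. Conversely, if $s$ is interior, then $s-\varepsilon s^0$ lies in the cone for some $\varepsilon>0$, so $s$ satisfies the inequalities strictly.

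## 3 Merging the blocks of a Schur complement

Recall that if $Z\succ0$, then $\left[\begin{smallmatrix}X&Y\\Y^\top&Z\end{smallmatrix}\right]$ has determinant $\det(X-YZ^{-1}Y^\top)\det Z$, and is positive definite exactly when $X-YZ^{-1}Y^\top$ is. The next lemma says that, to third order along a line, a sum of terms $Y_iZ^{-1}Y_i^\top$ also gives the determinant of a matrix of this size, however many terms there are.

**Lemma 3.1.** *Let $X(t)\in\mathbb S^r$, $Z(t)\in\mathbb S^L$ and finitely many $Y_i(t)\in\mathbb R^{r\times L}$ be affine functions of $t\in\mathbb R$, and put*
$$
G(t)=X(t)-\sum_iY_i(t)Z(t)^{-1}Y_i(t)^\top .
$$
*If $Z(0)\succ0$ and $G(0)\succ0$, then there is $N\in\mathbb S^{r+L}$ such that*
$$
\frac{\det G(t)\,\det Z(t)}{\det G(0)\,\det Z(0)}=\det(I+tN)+O(t^4). \tag{3.1}
$$
*Moreover, $N\neq0$ unless $Z$ and all the $Y_i$ are constant.*

*Proof.* We first normalize. Let $H_i=Y_i(0)Z(0)^{-1}$. The affine function $Y_i(t)-H_iZ(t)$ vanishes at $0$, so $Y_i(t)=H_iZ(t)+tB_i$ for a constant matrix $B_i$. Substituting gives
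$$
G(t)=A(t)-t^2\sum_iB_iZ(t)^{-1}B_i^\top,
$$
where
$$
A(t)=X(t)-\sum_i\big(H_iZ(t)H_i^\top+tH_iB_i^\top+tB_iH_i^\top\big)
$$
is symmetric and affine, and $A(0)=G(0)\succ0$.

A positive definite matrix and a symmetric matrix can be diagonalized by the same congruence. Hence there are invertible $R,S$ and vectors $a,z$ with
$$
RA(t)R^\top=I+t\operatorname{Diag}(a),\qquad SZ(t)S^\top=I+t\operatorname{Diag}(z)=:D(t).
$$
Put $C_i=RB_iS^\top$. The left side of (3.1) equals $\det M(t)\det D(t)$, where
$$
M(t)=RG(t)R^\top=I+t\operatorname{Diag}(a)-t^2\sum_iC_iD(t)^{-1}C_i^\top .
$$

We now merge the $C_i$ into one matrix $W\in\mathbb R^{r\times L}$. Define
$$
W_{j,k}=\Big(\sum_i(C_i)_{j,k}^2\Big)^{1/2},\qquad
\widetilde M(t)=I+t\operatorname{Diag}(a)-t^2\,WD(t)^{-1}W^\top .
$$
The matrices $M(t)$ and $\widetilde M(t)$ have the same diagonal, whose $j$th entry is
$$
1+ta_j-t^2\sum_{k=1}^L\frac{W_{j,k}^2}{1+tz_k}.
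$$
Their off-diagonal entries are $O(t^2)$. In the permutation expansion of a determinant, every term except the product of the diagonal contains at least two off-diagonal entries. Hence $\det M(t)=\det\widetilde M(t)+O(t^4)$. By the Schur complement formula,
$$
\det\widetilde M(t)\,\det D(t)=\det(I+tN),\qquad
N=\begin{bmatrix}\operatorname{Diag}(a)&W\\W^\top&\operatorname{Diag}(z)\end{bmatrix},
$$
which proves (3.1).

Finally, if $N=0$, then $z=0$ and every $B_i=0$, so $Z$ and all the $Y_i$ are constant. ∎

## 4 Self-concordance of the SOS-L2 and SOS-L1 barriers

### 4.1 SOS-L2

The Schur complement of the last $m-1$ diagonal blocks in $\Lambda_{\ell_2}(s)$ is
$$
\Pi(s)=\Lambda(s_1)-\sum_{i=2}^m\Lambda(s_i)\Lambda(s_1)^{-1}\Lambda(s_i).
$$
By Section 2,
$$
\operatorname{int}K^*_{\mathrm{SOS}\,\ell_2}=\{s:\Lambda(s_1)\succ0,\ \Pi(s)\succ0\}.
$$
On this set, define
$$
F(s)=-\log\det\Pi(s)-\log\det\Lambda(s_1). \tag{4.1}
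$$

**Theorem 4.1** ([5, Theorem 4.1]). *The cone $K^*_{\mathrm{SOS}\,\ell_2}$ has (4.1) as a $2L$-LHSCB, and the Hessian of this barrier is positive definite.*

*Proof.* The function $F$ is smooth. Condition (B1) holds with $\nu=2L$ because $\Pi(s)$ and $\Lambda(s_1)$ are $L\times L$ matrices that are homogeneous of degree one in $s$.

For (B2), it suffices to show that if interior points $s^k$ converge to $s$ with $F(s^k)\le\gamma$, then $s$ is interior. Since $0\prec\Pi(s^k)\preceq\Lambda(s_1^k)$,
$$
e^{-\gamma}\le\det\Pi(s^k)\det\Lambda(s_1^k)\le\big(\det\Lambda(s_1^k)\big)^2. \tag{4.2}
$$
The positive semidefinite limit $\Lambda(s_1)$ is therefore nonsingular. So $\Pi$ is continuous at $s$, and the first inequality in (4.2) gives $\Pi(s)\succ0$.

For (B3), fix an interior point $s$ and a direction $v$. Apply Lemma 3.1 with $r=L$ and
$$
X(t)=Z(t)=\Lambda(s_1+tv_1),\qquad Y_i(t)=\Lambda(s_i+tv_i),\quad i=2,\dots,m.
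$$
Let $\lambda_1,\dots,\lambda_{2L}\in\mathbb R$ be the eigenvalues of $N$. Taking logarithms in (3.1) gives
$$
f(t)=F(s+tv)=F(s)-\sum_j\log(1+t\lambda_j)+O(t^4). \tag{4.3}
$$
Comparing Taylor coefficients, we obtain
$$
f''(0)=\sum_j\lambda_j^2\ge0,\qquad
|f'''(0)|=2\Big|\sum_j\lambda_j^3\Big|\le2\max_j|\lambda_j|\sum_j\lambda_j^2\le2f''(0)^{3/2}. \tag{4.4}
$$
If $v\ne0$, then some $\Lambda(v_i)\neq0$ because $\Lambda$ is injective. Thus $N\ne0$ and $f''(0)>0$. ∎

### 4.2 SOS-L1

For $X,Y\in\mathbb S^L$, conjugation by the orthogonal matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right]$ takes $\left[\begin{smallmatrix}X&Y\\Y&X\end{smallmatrix}\right]$ to $\left[\begin{smallmatrix}X+Y&0\\0&X-Y\end{smallmatrix}\right]$. Hence $X\pm Y\succ0$ if and only if $X\succ0$ and $X-YX^{-1}Y\succ0$. Put
$$
\Pi_i(s)=\Lambda(s_1)-\Lambda(s_i)\Lambda(s_1)^{-1}\Lambda(s_i).
$$
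By Section 2,
$$
\operatorname{int}K^*_{\mathrm{SOS}\,\ell_1}=\{s:\Lambda(s_1)\succ0,\ \Pi_i(s)\succ0,\ \ i=2,\dots,m\}.
$$
On this set, define
$$
F(s)=-\sum_{i=2}^m\log\det\Pi_i(s)-\log\det\Lambda(s_1). \tag{4.5}
$$

**Theorem 4.2** ([5, Theorem 4.2]). *The cone $K^*_{\mathrm{SOS}\,\ell_1}$ has (4.5) as an $Lm$-LHSCB, and the Hessian of this barrier is positive definite.*

*Proof.* The function $F$ is smooth. It involves $m$ matrices of side dimension $L$, each homogeneous of degree one, so (B1) holds with $\nu=Lm$.

On the interior, $0\prec\Pi_i(s)\preceq\Lambda(s_1)$, so $e^{-F(s)}\le(\det\Lambda(s_1))^m$. Using this bound in place of (4.2), the previous argument shows that a limit of interior points with $F\le\gamma$ has $\Lambda(s_1)\succ0$, and then every $\Pi_i(s)\succ0$. This proves (B2).

For (B3), let $e_2,\dots,e_m$ be the standard basis vectors of $\mathbb R^{m-1}$. Apply Lemma 3.1 with $r=L(m-1)$ and
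$$
Z(t)=\Lambda(s_1+tv_1),\qquad X(t)=I_{m-1}\otimes Z(t),\qquad Y_i(t)=e_i\otimes\Lambda(s_i+tv_i).
$$
Then $G(t)$ is block diagonal with blocks $\Pi_i(s+tv)$. So (4.3) holds with $Lm$ eigenvalues, and (4.4) follows. As before, $v\ne0$ implies $N\ne0$, and hence $f''(0)>0$. ∎

Lemma 3.1 does not require the $Y_i$ to be symmetric. The two proofs therefore also apply to the auxiliary matrix barriers in [5, Section 4], where $\Lambda(s_1)$ is replaced by an arbitrary symmetric matrix and $\Lambda(s_2),\dots,\Lambda(s_m)$ by arbitrary square matrices.

The error term in (3.1) cannot be removed in general. In Theorem 4.2, take $L=U=1$, $P=1$, $m=3$, $s=(1,0,0)$ and $v=(0,1,1)$. The left side of (3.1) is $(1-t^2)^2$, which has degree four and so is not the determinant of a $3\times3$ pencil. The lemma produces $\det(I+tN)=1-2t^2$.

## 5 Conclusions

The self-concordance inequality depends only on third-order expansions along lines. To that order, the SOS-L2 and SOS-L1 barriers of [5] are log-determinant barriers of matrices with side dimensions $2L$ and $Lm$, which are exactly their parameters. The inequality then reduces to the scalar bound $|\sum_j\lambda_j^3|\le(\sum_j\lambda_j^2)^{3/2}$, and no compatibility condition or composition theorem is needed.
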